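\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\LCS}{LCS}
\newcommand{\tD}{t_{\mathsf D}}
\newcommand{\tauJ}{\tau_{\mathsf J}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}

\begin{document}
\title{Johnson-like Bounds for Insertions and Deletions over Fixed Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The list size of $q$-ary codes of length $n$ and minimum Levenshtein distance $d$ is studied for fixed $q$ and fixed relative distance $\delta=d/(2n)$. First, a new Johnson-like upper bound is proved. For codes with bounded runs (over larger alphabets, codes in which no letter stays absent for long), it gives constant list size $\Omega(n)$ errors beyond the radius of Hayashi and Yasunaga, provided that a linear number of the errors are deletions. For an arbitrary code, it applies to the codewords outside a fixed, exponentially small fraction of all words. Second, we show that such a restriction is necessary: for unrestricted codes and every mixture of insertions and deletions, the Hayashi--Yasunaga radius is the exact first-order threshold between constant and exponential list size. This holds for $\delta<1/4$ if $q\in\{2,3\}$ and for $\delta<1-1/\lfloor q/2\rfloor$ if $q\ge4$. Finally, for binary codes with $\delta<1/5$ and runs of length at most a large constant $k$, the number of deletions that can always be list decoded is shown to be $d/2+\Theta(n/k)$.
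\end{abstract}

\section{Introduction}
Insertions and deletions occur when a receiver loses synchronization, and they are among the typical errors of DNA storage. Since the work of Levenshtein~\cite{Lev} it has been known that a code corrects $\tau$ such errors exactly when its minimum Levenshtein distance $d$ exceeds $2\tau$.

A \emph{list decoder} goes further by returning every codeword within distance $\tau$ of the received word. This can only be efficient if the list is short. In the Hamming metric, the Johnson bound~\cite{Johnson} guarantees a short list from the minimum distance alone, and its radius grows by a constant fraction of the length when the alphabet is small. This paper asks to what extent the same is true in the Levenshtein metric.

Wachter-Zeh~\cite[Theorem~1]{WZ} stated the first Johnson-like bound for this metric. It depends on the code length $n$, the distance $d$, the length $N$ of the received word and the alphabet size $q$. Hayashi and Yasunaga~\cite{HY} found a flaw in its proof and left open whether it can be repaired. They proved an alphabet-free bound, which holds below the radius
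\begin{equation}\label{eq:tauJ}
\tauJ\triangleq n+N-2\sqrt{N(n-d/2)}.
\end{equation}
For deletions only, this does not go beyond unique decoding, and they asked for a bound that does. Liu, Tjuawinata and Xing~\cite{LTX} refined the dependence on the list size and posed the problem of finding the exact radius up to which lists are polynomial. Yang~\cite{Yang} strengthened both bounds by a reduction to constant-weight codes, which leaves~\eqref{eq:tauJ} unchanged to first order. Yang also proved tightness over alphabets that grow with $n$, and pointed out that this does not settle the case of fixed $q$.

We prove three results for fixed $q$ and fixed $\delta=d/(2n)$. The first is a Johnson-like upper bound with an additional term that depends on the alphabet (Theorem~\ref{thm:upper}). If the codewords have few letters in long runs and a linear number of deletions occurs, it gives constant list size at radius $\tauJ+\Omega(n)$. In particular, it passes $d/2$ for deletions only. The condition on runs is met by all but an exponentially small fraction of all words.

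The second result shows that without a condition on the code no linear gain is possible (Theorem~\ref{thm:lower}). For every $q\ge2$, every mixture of insertions and deletions and every $\delta$ below
\begin{equation*}
\delta_q\triangleq\begin{cases}1/4,& q\in\{2,3\},\\ 1-1/\lfloor q/2\rfloor,& q\ge4,\end{cases}
\end{equation*}
some $q$-ary code has an exponentially large list at radius $\tauJ+\epsilon n$, for any fixed $\epsilon>0$. In this range, this solves the problem of~\cite{LTX} to first order for each fixed alphabet and shows that the bound stated in~\cite{WZ} cannot be repaired. The third result shows that, for binary codes with $\delta<1/5$ and deletions only, the gain in Theorem~\ref{thm:upper} has the right order in the run length (Theorem~\ref{thm:rll}).

We do not determine the radius of unrestricted codes for all $\delta$. For comparison, codes of positive rate are known for $\delta<1-2/(q+\sqrt q)$~\cite{BGH}. For $q=2$ this is $\sqrt2-1$, which Hamai~\cite{Hamai} recently proved to be optimal, following Guruswami, He and Li~\cite{GHL}.

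Several of our tools come from earlier work. The upper bound starts from the position sets used in~\cite{HY,LTX,Yang} and adds a queueing argument. Reflected walks also appear in~\cite{Hamai}, where they are used differently. The constructions use periodic words at separated scales, due to Bukh and Zhou~\cite{BZ} and Bukh and Ma~\cite{BM}, a weighted form of the span estimates of Bukh, Guruswami and H{\aa}stad~\cite{BGH}, and the synchronization strings of Haeupler and Shahrasbi~\cite{HS}. Guruswami, Haeupler and Shahrasbi~\cite{GHS} determined the error fractions that \emph{some} code of positive rate can list decode. Our question concerns \emph{every} code of a given distance.

Section~\ref{sec:prelim} fixes the notation. The upper bound is proved in Section~\ref{sec:upper} and discussed in Section~\ref{sec:disc}. Section~\ref{sec:lower} contains the lower bound for unrestricted codes, and Section~\ref{sec:rll} the one for codes with bounded runs.

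\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and Definitions}
Let $\Sigma=\{0,\dots,q-1\}$, and let $[a,b]$ denote the integers from $a$ to $b$. The length of a word $x$ is $|x|$, and $x^j$ is the concatenation of $j$ copies of $x$. A \emph{factor} is a subsequence formed by consecutive letters. We write $\LCS(x,y)$ for the length of a longest common subsequence, so that the Levenshtein distance of $x$ and $y$ is $|x|+|y|-2\LCS(x,y)$. Throughout, $d$ is even and $2\le d<2n$. A code $\mathcal C\subseteq\Sigma^n$ has distance at least $d$ if and only if $\LCS(c,c')\le n-d/2$ for all distinct codewords.

Let $r\in\Sigma^N$ be the received word. The \emph{list} consists of the codewords within distance $\tau$ of $r$. We may assume that $|n-N|\le\tau\le n+N$ and that $\tau$ has the parity of $n+N$. Put
\begin{equation*}
m\triangleq\frac{n+N-\tau}{2},\qquad \tD\triangleq n-m.
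\end{equation*}
A codeword $c$ is in the list if and only if $\LCS(c,r)\ge m$, that is, if $r$ arises from $c$ by $\tD$ deletions and $N-m$ insertions.

\subsection{The Hayashi--Yasunaga Radius}
By~\cite[Lemma~1]{HY}, the list of a code of distance at least $d$ has size at most
\begin{equation}\label{eq:HY}
\frac{d/2-\tD}{m^2/N-(n-d/2)}
\end{equation}
whenever the denominator is positive, which means $\tau<\tauJ$. Since $m\le\min\{n,N\}$, this can only happen in the range
\begin{equation}\label{eq:range}
n-\frac d2\le N\le\frac{n^2}{n-d/2}.
\end{equation}
Its two ends correspond to deletions only and insertions only.

\subsection{Long Runs}
\begin{definition}[Excess Letters]
Let $k\ge1$. An occurrence of a letter $a$ in a word $c$ is \emph{$k$-excess} if it ends a factor that contains more than $k$ copies of $a$ and no copy of some other letter of $\Sigma$. The number of $k$-excess letters of $c$ is denoted by $e_k(c)$.
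\end{definition}
For $q=2$, the excess letters are those after the $k$-th letter of a run, so $e_k(c)=0$ says that all runs have length at most $k$. For any $q$, we have $e_k(c)=0$ if every factor of length $k+1$ contains all letters.

\section{Johnson-like Upper Bound}\label{sec:upper}
The proof of~\eqref{eq:HY} matches two codewords only at the letters that both share with $r$. We show that some of the deleted letters can be matched as well, without giving up any of the shared ones.

\begin{theorem}[Johnson-like Upper Bound]\label{thm:upper}
Let $q\ge2$, $k\ge1$ and $e\ge0$, and put
\begin{equation*}
g\triangleq\frac{\max\{\tD-e,0\}^2}{2q^2(kN+\tD)}.
\end{equation*}
For any code $\mathcal C\subseteq\Sigma^n$ of distance at least $d$ and any $r\in\Sigma^N$, the number $\ell$ of codewords $c$ in the list with $e_k(c)\le e$ satisfies
\begin{equation}\label{eq:upper}
\ell\le\frac{d/2}{m^2/N+g-(n-d/2)},
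\end{equation}
provided that the denominator is positive.
\end{theorem}

\begin{IEEEproof}
For each of the $\ell$ codewords $c$, fix a common subsequence with $r$ of length $m$, and let $\cS_c\subseteq[1,N]$ be its set of positions in $r$. The other $\tD$ letters of $c$ are called \emph{extra}. An extra letter lies in \emph{gap} $j$ if the last non-extra letter before it corresponds to position $j$ of $r$, and in gap $0$ if there is no such letter.

Each codeword has at least $\tD-e$ extra letters that are not $k$-excess. Let $a$ be the most frequent symbol among all these letters, and call every non-excess occurrence of $a$ a \emph{token}. If $w_c$ denotes the number of extra tokens of $c$, then
\begin{equation}\label{eq:tokens}
\sum_c w_c\ge\frac{\ell}{q}\max\{\tD-e,0\}.
\end{equation}
By definition, a factor that avoids some letter $b\ne a$ contains at most $k$ tokens.

We associate with $c$ a queue that runs in time slots $0,1,2,\dots$. The extra tokens in gap $j$ arrive as customers at the start of slot $kj$, and in each slot one customer is served if there is one. The set $\cU_c$ of slots in which a customer is served satisfies $|\cU_c|=w_c$ and $\cU_c\subseteq[0,kN+\tD-1]$. We claim that
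\begin{equation}\label{eq:pair}
\LCS(c,c')\ge|\cS_c\cap\cS_{c'}|+\tfrac12|\cU_c\cap\cU_{c'}|.
\end{equation}

Consider a joint queue that receives the customers of both $c$ and $c'$. After the arrivals of a slot, customers of $c$ and of $c'$ cancel in pairs until at most one kind is left. Then one customer is served if there is one. Let $z$ be the total number of cancelled pairs. By induction on time, neither word ever has more customers in the joint queue than in its own queue. Hence the joint queue serves only in slots of $\cU_c\cup\cU_{c'}$. Every customer is cancelled or served, so
\begin{equation*}
2z\ge|\cU_c|+|\cU_{c'}|-|\cU_c\cup\cU_{c'}|=|\cU_c\cap\cU_{c'}|.
\end{equation*}

For~\eqref{eq:pair} it remains to find a common subsequence of length $|\cS_c\cap\cS_{c'}|+z$. Read both words in the order gap $0$, position $1$, gap $1$, \dots, position $N$, gap $N$, matching letters along the way. The \emph{backlog} of a word is the part that has been read and follows its last matched letter. Reading gap $j$ corresponds to the arrivals and cancellations in slot $kj$. Reading position $j$ corresponds to the services in the $k$ preceding slots. We maintain that each backlog contains at least as many tokens as its word has customers in the joint queue.

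When a gap is read, each arrival adds a token to the corresponding backlog. For each cancellation we match the first tokens of the two backlogs, which removes exactly one token from each.

When a position $j\notin\cS_c\cap\cS_{c'}$ is read, we match nothing. If $j\in\cS_c\cap\cS_{c'}$, the letter $b=r_j$ is appended to both backlogs. Say that $c'$ has no customer in the joint queue. We match the new letter of $c'$ with the first $b$ in the backlog of $c$. This backlog loses at most $k$ tokens if $b\ne a$, and at most one if $b=a$. Meanwhile the joint queue loses $k$ customers or becomes empty. So the invariant is preserved, and~\eqref{eq:pair} follows.

For $c=c'$, the right-hand side of~\eqref{eq:pair} is at most $m+\tD=n$. Summing over all ordered pairs and applying the Cauchy--Schwarz inequality to the positions and to the slots gives
\begin{align*}
\ell n+\ell(\ell-1)\Big(n-\frac d2\Big)&\ge\frac{(\ell m)^2}{N}+\frac{(\sum_cw_c)^2}{2(kN+\tD)}\\
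&\ge\ell^2\Big(\frac{m^2}{N}+g\Big),
\end{align*}
where we used~\eqref{eq:tokens}. Rearranging yields~\eqref{eq:upper}.
\end{IEEEproof}

\section{Discussion of the Upper Bound}\label{sec:disc}
\subsection{The Gain in the Radius}
With $e=n$, Theorem~\ref{thm:upper} counts the whole list and recovers the radius $\tauJ$. In general, let $m_0=\sqrt{N(n-d/2)}$, so that $\tau-\tauJ=2(m_0-m)$. In the range~\eqref{eq:range} we have $m_0\le N$, and therefore
\begin{equation}\label{eq:slope}
m^2/N\ge n-d/2-\max\{\tau-\tauJ,0\}.
\end{equation}
Thus~\eqref{eq:upper} gives $\ell\le d/g$ whenever $g>0$ and $\tau\le\tauJ+g/2$. Suppose that $q$, $k$ and $\delta$ are fixed, that all codewords satisfy $e_k(c)=0$, and that $\tD=\Omega(n)$. Then $g=\Omega(n)$, so the list has constant size at a radius $\tauJ+\Omega(n)$.

\subsection{Almost All Words}
\begin{corollary}[Bound Outside an Exceptional Set]\label{cor:typical}
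Assume~\eqref{eq:range} and $\tD\ge1$. Put $k=\lceil\log_2(4qn/\tD)\rceil$ and $g=\tD^2/(8q^2(kN+\tD))$. There is a set $\mathcal X\subseteq\Sigma^n$, depending only on $q$, $n$ and $\tD$, with
\begin{equation*}
|\mathcal X|\le q^n\exp\Big(-\frac{\tD^2}{32q^2k^2n}\Big),
\end{equation*}
such that if $\tau\le\tauJ+g/2$, then every list of every code of distance at least $d$ has at most $d/g$ codewords outside $\mathcal X$.
\end{corollary}
\begin{IEEEproof}
Let $\mathcal X=\{c:e_k(c)>\tD/2\}$ and apply Theorem~\ref{thm:upper} with $e=\tD/2$. An occurrence of $a$ is $k$-excess if and only if, for some $b\ne a$, the $k$ preceding letters from $\{a,b\}$ exist and all equal $a$. For a uniformly random word, $e_k$ therefore has mean at most $q2^{-k}n\le\tD/4$. Changing one letter changes $e_k$ by at most $2(q-1)k+1\le2qk$. The bound on $|\mathcal X|$ is now McDiarmid's inequality~\cite{McD}.
\end{IEEEproof}
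A code may lie entirely inside $\mathcal X$, and Section~\ref{sec:lower} shows that the exceptional set cannot be dropped.

\subsection{Only Deletions or Only Insertions}
For insertions only we have $\tD=0$, and Theorem~\ref{thm:upper} gives no gain. For deletions only it gives the following.

\begin{corollary}[Upper Bound for Deletions]\label{cor:del}
Let $\mathcal C$ be a binary code of distance at least $d$ in which all runs have length at most $k$. If $\tD<n$ and $\tD\le d/2+d^2/(64kn)$, then a word of length $n-\tD$ is a subsequence of at most $32kn/d$ codewords.
\end{corollary}
\begin{IEEEproof}
We may assume $\tD\ge d/2$. With $N=m=n-\tD$ and $e=0$ we get $g\ge d^2/(32kn)$. The denominator of~\eqref{eq:upper} equals $g+d/2-\tD$, which is at least $d^2/(64kn)$.
\end{IEEEproof}

\section{A Lower Bound for Unrestricted Codes}\label{sec:lower}
\begin{theorem}[Exact Johnson Radius]\label{thm:lower}
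Let $q\ge2$ and $0<\delta<\delta_q$. There is a constant $C=C(q,\delta)$ with the following property. Let $K\ge C$ and $n\ge2^{CK}$ be integers, let $d\le2\delta n$, and let $N$ satisfy~\eqref{eq:range}. Then there are a word $r\in\Sigma^N$ and a code in $\Sigma^n$ of distance at least $d$ and size at least $\exp(n2^{-CK})$, all of whose codewords lie within distance $\tauJ+Cn/K$ of $r$.
\end{theorem}

Together with~\eqref{eq:HY}, this shows that for each fixed $\epsilon>0$ the maximum list size is bounded at radius $\tauJ-\epsilon n$ and exponential at radius $\tauJ+\epsilon n$. With $K=\lfloor(\log_2n)/(2C)\rfloor$, it is at least $\exp(\sqrt n)$ already at a radius $\tauJ+O(n/\log n)$.

\begin{example}[Received Words of Length $n$]
For $N=n$, the radius stated in~\cite[Theorem~1]{WZ} is $\eta-\sqrt{\eta(\eta-d)}$ with $\eta=2nq/(q+1)$. This expression is strictly decreasing in $\eta$ and equals $\tauJ$ at $\eta=2n$. The statement therefore fails for large $n$, for every $q$ and every $0<\delta<\delta_q$. For $q=2$ and $\delta=1/5$, it claims about $0.218n$, while the true radius is about $0.211n$.
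\end{example}

For odd $q$ we leave one letter unused, so from now on $q$ is even. Put $\theta\triangleq1-\delta_q$, that is, $\theta=3/4$ for $q=2$ and $\theta=2/q$ otherwise. We derive Theorem~\ref{thm:lower} from the following statement.

\begin{proposition}\label{prop:main}
Let $q$ be even and $0<\gamma<1$. There is $C_1=C_1(q,\gamma)$ such that the following holds for $K\ge C_1$ and $n\ge2^{C_1K}$. Let $1\le m\le\min\{n,N\}$ and
\begin{equation}\label{eq:hyp}
\frac{m^2}{N}\ge\gamma n+\max\Big\{\theta m,\ \frac{q-1}{q^2}m+\frac nq,\ \frac{2n}{q+1}\Big\}.
\end{equation}
Then there are $r\in\Sigma^N$ and $c_1,\dots,c_M\in\Sigma^n$ with $M\ge\exp(n2^{-C_1K})$ such that $\LCS(c_i,r)\ge m$ for all $i$, and $\LCS(c_i,c_j)\le m^2/N+C_1n/K$ for $i\ne j$.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Take $\gamma=(\delta_q-\delta)/2$, $m_0=\sqrt{N(n-d/2)}$ and $m=\lfloor m_0-C_1n/((1-\delta)K)\rfloor$. By~\eqref{eq:range} we have $(1-\delta)n\le m_0\le\min\{n,N\}$ and $m_0/N\ge1-\delta$. For large $K$, it follows that $m\ge1$ and
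\begin{equation*}
m^2/N\le mm_0/N\le n-d/2-C_1n/K.
\end{equation*}
By~\eqref{eq:slope}, $m^2/N\ge(1-\delta)n-O(n/K)\ge(\theta+\gamma)n$. Each term of the maximum in~\eqref{eq:hyp} is at most $\theta n$, so Proposition~\ref{prop:main} applies. Its words have pairwise distance at least $d$, and their distance from $r$ is at most $n+N-2m=\tauJ+O(n/K)$.
\end{IEEEproof}

The rest of this section proves Proposition~\ref{prop:main}. The word $r$ is a sequence of labelled blocks. A codeword thins out these blocks periodically and inserts long runs between them, at a scale that it chooses anew in each long group of blocks. Two codewords rarely choose similar scales, and the labels make it unprofitable to match a block with a different one. Constants in $O(\cdot)$ depend only on $q$ and $\gamma$.

\subsection{Matchings, Labels and Scales}
A \emph{matching} between two words is a list of pairs of positions that carry equal letters and increase in both coordinates. A group of consecutive pairs \emph{spans} a factor of each word, from its first to its last position. If the words are cut into $s$ and $s'$ parts, the pairs joining two given parts form a \emph{cell}. At most $s+s'$ cells are nonempty, and their spans are disjoint.

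We bound matchings by giving each letter a \emph{price} between $0$ and $1$ and comparing the size of each cell with the total price of its spans. If prices are periodic with period $T$ and mean $\alpha$, then a factor $x$ has price at most $\alpha|x|+T$.

A word is \emph{$T$-balanced} if each of its factors $y$ contains every letter at most $|y|/q+T$ times. This holds for any concatenation of words of length $T$ in each of which all letters occur equally often. If $x$ is constant and $y$ is $T$-balanced, then $\LCS(x,y)\le\min\{|x|,|y|/q+T\}$. For prices $\alpha,\alpha'$ with $\alpha+q\alpha'\ge1$, this gives
\begin{equation}\label{eq:run}
\LCS(x,y)\le\alpha|x|+\alpha'|y|+T.
\end{equation}
We call $(\alpha,\alpha')$ \emph{admissible} if $\alpha+q\alpha'\ge1$ and $q\alpha+\alpha'\ge1$.

The next lemma is the self-matching property of synchronization strings~\cite{HS}. We include a proof.

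\begin{lemma}[Labels]\label{lem:labels}
For every $\xi>0$ there is $Q$ such that there are sequences $\chi_1,\chi_2,\dots$ over $[1,Q]$ of any finite length with the following property. If $i_1<\dots<i_s$ and $j_1<\dots<j_s$ lie in an interval of $t$ indices, and $i_p\ne j_p$ and $\chi_{i_p}=\chi_{j_p}$ for all $p$, then $s\le\xi t$.
\end{lemma}
\begin{IEEEproof}
Choose the labels independently and uniformly, with $Q^\xi\ge64$. The edges $\{i_p,j_p\}$ form a forest, since an increasing map without fixed points has no cycles. So a given interval of length $t$ violates the property with probability at most $4^tQ^{-\xi t}\le16^{-t}$. It meets at most $tt'$ intervals of length $t'$, and $\prod_{t'\ge1}(1-8^{-t'})^{tt'}\ge2^{-t}$. The Lov\'asz local lemma~\cite{AS} therefore applies with weights $8^{-t}$.
\end{IEEEproof}

\begin{lemma}[Scales]\label{lem:outer}
For $K\ge8$ and $B\ge1$ there is a set $\mathcal O\subseteq[1,K]^B$ of size at least $\exp(B/K)$ such that $\sum_J2^{-|\sigma_J-\sigma'_J|}\le7B/K$ for any two distinct members $(\sigma_J)$ and $(\sigma'_J)$.
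\end{lemma}
\begin{IEEEproof}
Fix one vector and choose the other uniformly. The summands $Y_J$ are independent, lie between $0$ and $1$ and have mean at most $3/K$. Hence $\mathbb E\exp(Y_J)\le\exp(6/K)$, and the sum exceeds $7B/K$ with probability at most $\exp(-B/K)$. Choose $\mathcal O$ greedily.
\end{IEEEproof}

\subsection{Inner Words}
Since $m/N>\theta$, there is an integer $h$ with $1/h\le m/N\le1/(h-1)$, where $h=2$ if $q=2$ and $2\le h\le q/2$ otherwise. Let $w\in[0,K]$ be least such that
\begin{equation*}
\rho\triangleq\frac1h+\frac{w}{h(h-1)K}\ge\frac mN,
\end{equation*}
and put $w'=(h-1)^2K-w$. Then
\begin{equation*}
\rho=\frac{hw+w'}{h(w+w')}\le\frac1{h-1}.
\end{equation*}
Let $\beta$ be $(n-m)/m$ rounded down to a multiple of $1/K$. Dividing~\eqref{eq:hyp} by $m$ gives
\begin{equation}\label{eq:slack}
\rho-\gamma(1+\beta)\ge\max\Big\{\theta,\frac{q-1}{q^2}+\frac{1+\beta}{q},\frac{2(1+\beta)}{q+1}\Big\}.
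\end{equation}
In particular, $\beta=O(1)$. Define
\begin{equation*}
(\lambda,\mu)\triangleq\begin{cases}(\rho-1/2,\ 1/2),&q=2,\\(\rho/2,\ \rho/2),&q\ge4.\end{cases}
\end{equation*}
Then $\lambda+\mu=\rho$, and $(\lambda-\gamma/2,\mu-\gamma/2)$ is admissible because $\theta+\gamma\le\rho\le1$.

Next we choose subsets $H_1,\dots,H_q$ of $\Sigma$ of size $h$. For $q=2$, both equal $\Sigma$. For $q\ge4$, split $\Sigma$ into two cyclically ordered halves, and let $H_{2i-1}$ and $H_{2i}$ consist of $h$ consecutive letters of the first and second half, respectively, starting from the $i$-th. In both cases, every letter lies in exactly $h$ of the sets.

For $H=\{a_1,\dots,a_h\}$, write $z_H=a_1\cdots a_h$. For $\sigma\in[1,K]$, define the \emph{segment}
\begin{equation*}
u_{H,\sigma}\triangleq\Big(z_H^{\,hw2^\sigma}\,a_1^{w'2^\sigma}\cdots a_h^{w'2^\sigma}\Big)^{2^{2K-\sigma}}.
\end{equation*}
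Its length is $S=4^Kh(hw+w')=\Theta(K4^K)$. Each of its periods has length $T_\sigma=2^{\sigma-2K}S$ and consists of one \emph{cyclic piece} and $h$ \emph{constant pieces}. The segment is a subsequence of $v_H\triangleq z_H^{\,h(w+w')4^K}$, which has length $S/\rho$. Put
\begin{equation*}
u_\sigma\triangleq u_{H_1,\sigma}\cdots u_{H_q,\sigma},\qquad v\triangleq v_{H_1}\cdots v_{H_q}.
\end{equation*}
Then $u_\sigma$ is a subsequence of $v$ of length $U\triangleq qS=\rho|v|$, and it contains all letters equally often.

\begin{lemma}[Inner Words]\label{lem:inner}
Let $\sigma\ge\sigma'$ and $\varepsilon=2^{\sigma'-\sigma}+1/K$. If $x$ and $y$ are factors of powers of $u_\sigma$ and $u_{\sigma'}$, respectively, then
\begin{equation*}
\LCS(x,y)\le\lambda|x|+\mu|y|+O\big(\varepsilon(|x|+|y|)+S\big).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
First let $x$ and $y$ each lie in one segment, possibly with different sets $H$. We show that
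\begin{equation}\label{eq:segment}
\LCS(x,y)\le(\rho-1/h)|x|+|y|/h+O(\varepsilon S).
\end{equation}
Put $\kappa=\rho(1-1/h)$, so that $h\kappa\le1$. In $x$, give price $\kappa$ to letters of cyclic pieces and $0$ to the others. In $y$, give price $1-\kappa$ to letters of cyclic pieces and $1-h\kappa$ to the others. The mean prices over a period are
\begin{equation*}
\frac{\kappa hw}{hw+w'}=\rho-\frac1h\quad\text{and}\quad1-\frac\kappa\rho=\frac1h.
\end{equation*}

Fix a matching and cut $x$ into its $O(2^{2K-\sigma})$ pieces. Let $x'$ be one of them, and let $y'$ be the factor of $y$ spanned by its pairs. If $x'$ is constant, it has at most $|y'|/h+T_{\sigma'}$ pairs, because no letter has frequency above $1/h$ in a period of $y$.

If $x'$ is cyclic, cut $y'$ into pieces too, and consider a cell with spans $x''$ and $y''$. If $y''$ lies in a cyclic piece, the size of the cell is at most $\min\{|x''|,|y''|\}\le\kappa|x''|+(1-\kappa)|y''|$. Otherwise it is at most $\min\{|x''|/h+1,|y''|\}\le\kappa|x''|+(1-h\kappa)|y''|+1$. So $x'$ has at most $\kappa|x'|+|y'|/h+T_{\sigma'}$ pairs, plus one for each cell.

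The terms $T_{\sigma'}$ add up to $O(2^{\sigma'-\sigma}S)$. There are $O(4^K)=O(S/K)$ cells in total. The price of $x$ is at most $(\rho-1/h)|x|+T_\sigma$, and $T_\sigma\le2^{-K}S$. This proves~\eqref{eq:segment}.

For general $x$ and $y$, cut both into segments and sum~\eqref{eq:segment} over the $O((|x|+|y|)/S+1)$ nonempty cells. For $q=2$, this proves the lemma.

For $q\ge4$, number the segments of each power consecutively. A cell $(i,j)$ is empty unless $i+j$ is even. Suppose that $s$ segments of $y$ contain a matched letter, and choose one nonempty cell for each. Along these cells, $i+j$ is even and strictly increasing, so $2(s-1)\le(|x|+|y|)/S+2$. The spans in $y$ therefore have total length at most $sS\le(|x|+|y|)/2+2S$. The same holds for $x$. Hence the main terms of~\eqref{eq:segment} add up to at most $\rho(|x|+|y|)/2+2S$.
\end{IEEEproof}

\subsection{Blocks}
Let $Q$ be given by Lemma~\ref{lem:labels} for $\xi=\gamma/4$. Put $D=KU$ and $L=UD^{Q+1}$. For $j\in[1,Q]$, let $\Phi_j(u)$ be obtained from $u$ by repeating every letter $D^j$ times and then taking the $D^{Q+1-j}$-th power. We call $\Phi_j(u_\sigma)$ a \emph{block with label $j$}. It has length $L$ and contains all letters equally often.

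\begin{lemma}[Two Blocks]\label{lem:blocks}
Let $x$ and $y$ be factors of $\Phi_j(u_\sigma)$ and $\Phi_{j'}(u_{\sigma'})$, respectively.
\begin{enumerate}
\item[(a)] If $j=j'$ and $\sigma\ge\sigma'$, then $\LCS(x,y)\le\lambda|x|+\mu|y|+O(\varepsilon L)$, with $\varepsilon$ as in Lemma~\ref{lem:inner}.
\item[(b)] If $j\ne j'$, then $\LCS(x,y)\le\alpha|x|+\alpha'|y|+L/K$ for every admissible $(\alpha,\alpha')$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Keep every $D^j$-th pair of a matching, starting with the first, and undo the repetition of letters. This gives a matching between factors of powers of $u_\sigma$ and $u_{\sigma'}$ of lengths at most $|x|/D^j+2$ and $|y|/D^j+2$. Apply Lemma~\ref{lem:inner}, multiply by $D^j$, and use $SD^j\le L/K$.

(b) By symmetry, let $j>j'$. Then $x$ splits into at most $L/D^j$ constant words, and $y$ is $UD^{j'}$-balanced. Apply~\eqref{eq:run} to each cell. The errors add up to at most $LU/D=L/K$.
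\end{IEEEproof}

\begin{lemma}[Blocks and Inserted Runs]\label{lem:mixed}
Let $x$ and $y$ be factors of concatenations of blocks and constant words, the latter called inserted runs. Suppose that $x$ meets $f$ and $y$ meets $f'$ inserted runs, that each meets at most $t$ blocks, and that $y$ is $T$-balanced. Then a matching in which no pair joins two blocks of equal label has size at most
\begin{multline*}
\min\Big\{\frac{q-1}{q^2}tL+\frac{|y|}{q},\ \frac{|x|+|y|}{q+1}\Big\}\\
+\frac{2tL}{K}+fT+O\big((f+f')L\big).
\end{multline*}
\end{lemma}
\begin{IEEEproof}
Give price $\alpha$ to the block letters of $x$, price $\alpha_0$ to its other letters, and price $\alpha'$ to all letters of $y$. For the first bound take $(\alpha,\alpha_0,\alpha')=((q-1)/q^2,0,1/q)$, and for the second let all three equal $1/(q+1)$. In both cases $(\alpha,\alpha')$ is admissible and $\alpha_0+q\alpha'\ge1$.

Split the matching into groups of consecutive pairs as follows. The pairs in one inserted run of $x$ exceed their price by at most $T$, by~\eqref{eq:run}. Each maximal factor of $x$ without inserted runs is $L$-balanced, so the pairs joining it to one inserted run of $y$ exceed their price by at most $L$. There are $O(f+f')$ such groups. The remaining pairs form at most $2t$ cells between blocks, to which Lemma~\ref{lem:blocks}(b) applies.
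\end{IEEEproof}

\subsection{The Codewords}
Put $G=2^{(2Q+1)K}$ and $B=\lfloor m/(GL)\rfloor$, and note that $GL\le2^{O(K)}$. Take labels $\chi_1,\dots,\chi_{BG}$ from Lemma~\ref{lem:labels} and $\mathcal O$ from Lemma~\ref{lem:outer}. Let
\begin{equation*}
r'\triangleq\Phi_{\chi_1}(v)\cdots\Phi_{\chi_{BG}}(v).
\end{equation*}
Each $(\sigma_J)\in\mathcal O$ defines a word consisting of $B$ \emph{superblocks}. Superblock $J$ contains the blocks $\Phi_{\chi_i}(u_{\sigma_J})$ for $(J-1)G<i\le JG$. It has label $\chi_J$ and \emph{period}
\begin{equation*}
P=2^{(2\chi_J-1)K+\sigma_J}.
\end{equation*}
After every $P$-th of its blocks we insert a \emph{burst}, made of one run of length $\beta PL/q$ of each letter.

A superblock has length $(1+\beta)GL$ and is $(1+\beta)PL$-balanced. We have $2^K\le P\le2^{-K}G$, and the periods of superblocks with different labels differ by a factor of at least $2^K$. The blocks form a subsequence of $r'$ of length $m'\triangleq BGL=\rho|r'|$.

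\begin{lemma}[Two Codewords]\label{lem:codewords}
If $x$ and $y$ are defined by distinct members $(\sigma_J)$ and $(\sigma'_J)$ of $\mathcal O$, then $\LCS(x,y)\le\rho m'+O(m'/K)$.
\end{lemma}
\begin{IEEEproof}
Put $\varepsilon_J=2^{-|\sigma_J-\sigma'_J|}+1/K$, so that $\sum_J\varepsilon_JGL\le8m'/K$. In superblock $J$, give the block letters of $x$ and $y$ the prices $\lambda$ and $\mu$ if $\sigma_J\ge\sigma'_J$, and the prices $\mu$ and $\lambda$ otherwise. Burst letters are free. The total price is $\rho m'$.

Fix a matching. Call $i$ an \emph{anchor} if some pair joins block $i$ of $x$ to block $i$ of $y$. By Lemma~\ref{lem:blocks}(a), the cell of an anchor in superblock $J$ exceeds its price by $O(\varepsilon_JL)$. These errors add up to $O(m'/K)$.

Removing the spans of these cells leaves \emph{excursions}. An excursion consists of the factors $x'$ and $y'$ between two consecutive anchors $i<i'$, together with their pairs. Its \emph{window} is $[i,i']$, and we write $t=i'-i+1$. At the two ends of the words we use $i=1$ and $i'=BG$. Every block lies in at most two windows, and every burst lies in exactly one excursion. We need three facts about an excursion.
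\begin{itemize}
\item Both factors contain all interior blocks of the window, so their total price is at least $\rho tL-2L$.
\item In each factor, the bursts have total length at most $\beta tL+\beta PL$, where $P$ is the period belonging to the first of them.
\item Call a pair a \emph{clash} if it joins two different blocks of equal label. Keeping every $L$-th clash, starting with the first, gives indices as in Lemma~\ref{lem:labels}. So there are at most $\xi tL$ clashes, and none unless $t\ge1/\xi\ge4$.
\end{itemize}
All other pairs between blocks in an excursion join different labels. We now compare the size of each excursion with the price of $x'$ and $y'$.

\emph{Case 1: The window lies in one superblock, and there is no burst.} By Lemma~\ref{lem:blocks}(b), with both prices lowered by $\gamma/2$, the pairs that are not clashes number at most the price minus $\gamma(|x'|+|y'|)/2$ plus $2tL/K$. If there is a clash, then $|x'|,|y'|\ge(t-2)L\ge tL/2$, so the subtracted term is at least $\xi tL$. The error is thus at most $2tL/K$, and these errors add up to $O(m'/K)$.

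\emph{Case 2: The window lies in superblock $J$, and there is a burst.} By symmetry, let the periods of $x$ and $y$ be $P\ge P'$. Let $x'$ and $y'$ contain $b$ and $b'$ bursts. Remove the clashes. If $b\ge1$, use the first bound of Lemma~\ref{lem:mixed} with $T=(1+\beta)P'L$ and $|y'|\le(1+\beta)tL+\beta P'L$. If $b=0$, use it with the two words exchanged, $T=L$ and $|x'|\le tL$. Either way, the size of the excursion is at most
\begin{equation*}
\Big(\frac{q-1}{q^2}+\frac{1+\beta}{q}+\xi\Big)tL+O\Big(bP'L+b'L+\frac{tL}{K}\Big).
\end{equation*}
By~\eqref{eq:slack}, the first term is at most $\rho tL$, hence at most the price plus $2L$. The term $2L$ is absorbed by the error because $b+b'\ge1$. Superblock $J$ has $G/P$ bursts in $x$ and $G/P'$ in $y$, so its errors add up to $O(\varepsilon_JGL)$.

\emph{Case 3: The window meets $s\ge2$ superblocks.} Each superblock meets at most two such windows, so the values of $s$ add up to at most $2B$. Remove the clashes, and also all pairs that join different superblocks of equal label. By Lemma~\ref{lem:labels}, applied as for clashes, there are at most $\xi s(1+\beta)GL$ of the latter, and none unless $s\ge4$. If $s\ge4$, then $t\ge(s-2)G\ge sG/2$. Thus at most $3\xi(1+\beta)tL$ pairs are removed.

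Cut both words into superblocks, which gives at most $2s$ cells. Consider a cell $(J,J')$, and denote its two periods by $P\ge P'$. Apply the second bound of Lemma~\ref{lem:mixed}, with the superblock of period $P'$ as the balanced word. The error is $O((P'/P+1/K)GL)$. This is $O(\varepsilon_JGL)$ if $J=J'$, and $O(GL/K)$ otherwise, since then the labels differ. Over all excursions, these errors add up to $O(m'/K)$.

Since $|x'|,|y'|\le(1+\beta)tL+O(2^{-K}GL)$, the main terms and the removed pairs together contribute at most
\begin{equation*}
\Big(\frac{2}{q+1}+3\xi\Big)(1+\beta)tL+O(2^{-K}GL).
\end{equation*}
By~\eqref{eq:slack}, this exceeds the price by $O(2^{-K}GL)$. There are at most $B$ excursions in this case.

The anchor cells and the excursions use disjoint letters, so adding all bounds proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:main}]
For large $C_1$, we have $m-m'\le GL\le n/K$ and $|\mathcal O|\ge\exp(B/K)\ge\exp(n2^{-C_1K})$. Append one word of length $m-m'$ to $r'$ and to all constructed words. By the choice of $\rho$ and $\beta$, their lengths are then at most $N$ and $n$, respectively. Pad them to exactly these lengths. Each codeword has received $n-(1+\beta)m'=O(n/K)$ new letters, and $\rho m'\le m^2/N+O(n/K)$. The claim now follows from Lemma~\ref{lem:codewords}.
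\end{IEEEproof}

\section{A Lower Bound for Codes with Bounded Runs}\label{sec:rll}
A variant of the construction shows that the factor $1/k$ in Corollary~\ref{cor:del} is of the right order.

\begin{theorem}[Lower Bound for Bounded Runs]\label{thm:rll}
Let $0<\delta<1/5$. There is $C=C(\delta)$ such that for all $k\ge C$, $n\ge2^{Ck}$ and $d\le2\delta n$ there is a binary code of length $n$, distance at least $d$ and size at least $\exp(n2^{-Ck})$ in which all runs have length at most $k$, and whose codewords have a common subsequence of length at least $n-d/2-Cn/k$.
\end{theorem}
\begin{IEEEproof}
Fix $\beta_1$ with $\delta/(1-\delta)<\beta_1<1/4$. Fix $\xi>0$ and $K$ with $\beta_1+\xi+2/K\le1/4$. Use the blocks of Section~\ref{sec:lower} for these values and for $q=2$, $\rho=1$. Then every $u_\sigma$ equals $v$, a power of $01$. Here $L$ and the constants in $O(\cdot)$ depend only on $\delta$, and we assume $k\ge L$.

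Let $m\le n$ satisfy $(n-m)/m\le\beta_1$, and let $\beta$ be this ratio rounded down to a multiple of $1/k$. Put $G=k^24^k$, $B=\lfloor m/(GL)\rfloor$ and $m'=BGL$. Take $\mathcal O\subseteq[1,k]^B$ from Lemma~\ref{lem:outer}. Define the words as before, but with period $P=k^22^{\sigma_J}$ and with each burst equal to the power of $0^k1^k$ of length $\beta PL$. Blocks and bursts begin with $0$ and end with $1$, so all runs have length at most $k$. All words contain the subsequence $r'$, which now has length $m'$.

Fix a matching between two of these words. Give all block letters the price $1/2$, so that the total price is $m'$. Anchor cells and excursions without bursts do not exceed their price. Consider any other excursion, with a window of $t$ blocks. Let $W\ge W'$ be the numbers of burst letters in its two factors. Remove the clashes and the $W'$ burst letters of the second factor. The first bound of Lemma~\ref{lem:mixed}, with $f=W/k$, $f'=0$ and $T=L$, shows that the size of the excursion is at most
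\begin{equation*}
\Big(\frac34+\xi+\frac2K\Big)tL+W'+O(W/k).
\end{equation*}
Its price is at least $tL-2L$, and $W\ge k$. So the size exceeds the price by at most $\max\{W'-\beta tL,0\}+O(W/k)$.

The terms $O(W/k)$ add up to $O(n/k)$. If the window lies in a superblock with periods $P\ge P'$, the first term is at most $\beta P'L$, and it vanishes unless both factors contain a burst. That happens for at most $G/P$ excursions in this superblock, so by Lemma~\ref{lem:outer} these terms add up to $O(n/k)$. At most $B$ windows meet several superblocks, and for each of them the first term is at most $2^{-k}GL$. The matching thus has size at most $m'+O(n/k)$.

Pad all words to length $n$ with the same prefix of $0101\cdots$. Its length is at least $m-m'$ and is $O(n/k)$. The words now have a common subsequence of length $m$, and any two have $\LCS$ at most $m+C_2n/k$ for some $C_2=C_2(\delta)$. Finally take $m=\lfloor n-d/2-C_2n/k\rfloor$, which satisfies $(n-m)/m\le\beta_1$ for large $k$.
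\end{IEEEproof}

Hence, for a fixed relative distance $0<\delta<1/5$, a large constant $k$ and $n\to\infty$, the number of deletions up to which all binary codes with runs of length at most $k$ have polynomial list size is $d/2+\Theta(n/k)$, with constants depending only on $\delta$.

\end{document}
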